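# The Memory Cost of Client Sampling in Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated method FLEDGE finds an $\varepsilon$-stationary point with $\tilde O(P+\sqrt P\,\zeta\Delta/\varepsilon^2)$ client contacts. Here $P$ is the number of clients, $\zeta$ their Hessian heterogeneity, and $\Delta$ the initial gap. It stores a $d$-dimensional vector for every client. We study the cost when clients are sampled uniformly and only $S$ bits persist between contacts.

Put $N=P+P^2/S$. We give a method that uses $\tilde O(N+\sqrt N\,\zeta\Delta/\varepsilon^2)$ contacts, given exact local gradients, cohorts of at most $\sqrt N$ clients, and enough memory for a few models. Our main result is the lower bound

$$\tilde\Omega\Big(N+\Big(\sqrt P+\frac{P\sqrt{\min\{d,S\}}}{S}\Big)\frac{\zeta\Delta}{\varepsilon^2}\Big)$$

for *every* protocol, with unlimited local computation and arbitrary encodings. It holds when $P$, $d$ and $S$ exceed polylogarithmic thresholds and cohorts have at most $P/10$ clients.

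The bounds match up to logarithms when $S=\tilde\Theta(d)$ and when $S\ge P$. Between these regimes they differ by at most $\tilde O(\sqrt{S/d})$. In particular, with memory for only a few models, the price of client sampling is $\sqrt P+P/\sqrt d$ instead of $\sqrt P$.

## 1. Introduction

In federated learning (FL), a server trains a model with many clients but reaches only a random cohort in each round. The cohort's gradient differs from the population's, and variance reduction is the standard remedy. FLEDGE [1] shows how effective it can be. Under Hessian heterogeneity $\zeta$, cohorts of $\sqrt P$ clients reach an $\varepsilon$-stationary point in $\tilde O(\zeta\Delta/\varepsilon^2)$ rounds after initialization, the same guarantee as with full participation.

This uses a large amount of state. FLEDGE, SCAFFOLD [14] and FedVARP [13] each keep one vector per client. Devices often cannot retain such a vector, and a central table has $Pd$ entries. The stateless method MimeMVR [15] avoids the table, but it needs bounded gradient dissimilarity and has an $\varepsilon^{-3}$ rate. We therefore ask:

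*How much must a system remember to remove the error of client sampling, and what does it cost to remember less?*

An oracle lower bound cannot fully answer this question. A client knows its whole objective. It can solve subproblems globally, inspect regions that the server has never visited, and report a sketch of its function. We allow all of this and count only contacts and persistent bits.

### 1.1. Contributions

First, we show that the table of vectors can be replaced by a bitmap. Our method, ROLLCALL, attains the contact complexity of FLEDGE with $\tilde O(d)+O(P)$ bits, assuming exact local gradients. With any budget $S=\tilde\Omega(d)$, it behaves as if the population had size $N=P+P^2/S$ (Theorem 1). The method combines known ingredients, and its role is to identify the rate.

Second, we prove a lower bound for arbitrary protocols (Theorem 2). Above polylogarithmic parameter thresholds and for cohorts of at most $\sqrt N$ clients, it has three consequences:

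1. With $S=\tilde\Theta(d)$, ROLLCALL is optimal up to logarithms. Such a server matches FLEDGE if and only if $d=\tilde\Omega(P)$.
2. The loss from limited memory multiplies $\zeta\Delta/\varepsilon^2$, so it cannot be paid once at initialization.
3. No protocol with polynomially many bits of memory improves the contact complexity of FLEDGE by more than logarithms.

The main tool is an erasure inequality (Proposition 6). It compares a small-memory protocol with an observer from whom a random set of clients is permanently hidden. Appendix A discusses earlier work and the ideas we borrow.

## 2. ROLLCALL: Variance Reduction with a Bitmap

We consider

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1P\sum_{i=1}^P f_i(x)\Big\},\qquad P\ge2.$$

An *instance* consists of $C^2$ functions satisfying, for all $x,i,j$,

$$\|\nabla^2f_i(x)\|\le L,\qquad \|\nabla^2f_i(x)-\nabla^2f_j(x)\|\le\zeta,\qquad f(0)-\inf f\le\Delta .$$

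The goal is a point with $\|\nabla f(x)\|\le\varepsilon$. Throughout, $\zeta\le L$ and $\zeta\Delta\ge2\varepsilon^2$. We write

$$N=P+P^2/S,\qquad \Lambda=\ln(PSdL\Delta/\varepsilon^2).$$

Tildes hide powers of $\Lambda$, and $c,C$ denote absolute constants.

**Definition ($S$-bit protocol).** Each round independently draws $p$ distinct clients uniformly, in uniformly random order. They act one at a time, and each action is a *contact*. A contact with client $i$ replaces an $S$-bit state by any measurable function of that state, the time, the identity $i$, the entire function $f_i$, and a shared random seed. The initial state is independent of the instance. After a fixed number of rounds, the output is computed from the final state and the seed.

Any persistent memory at the clients is counted in $S$. Working memory during a contact is free.

### 2.1. Algorithm description

Let

$$r=\frac{\varepsilon}{8\zeta},\quad K=\Big\lceil\frac L{2\zeta}\Big\rceil,\quad E=\lceil\sqrt N\rceil,\quad b=p\Big\lceil\frac{CE\Lambda}{p}\Big\rceil,\quad R=\Big\lceil\frac{128\zeta\Delta}{\varepsilon^2}\Big\rceil+1 .$$

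Split the client identities into consecutive groups of size $\lfloor S/2\rfloor$, the last possibly smaller. Square brackets denote rounding to the grids specified in Appendix C.

**Algorithm 1: ROLLCALL.** Set $x\leftarrow0$. For $t=0,\dots,R-1$:

1. *Roll call, performed only if $E$ divides $t$.* Set $\Sigma\leftarrow0$. For each group in turn, clear a bitmap indexed by that group and run $\lceil CP\Lambda/p\rceil$ rounds. Every sampled member of the group whose bit is clear adds $[\nabla f_i(x)]$ to $\Sigma$, and its bit is set. Finally set $v\leftarrow\Sigma/P$.
2. *Local update.* The first client $i$ of the next round sets $y\leftarrow x$ and repeats the following $K$ times. Compute $g=\nabla f_i(y)-\nabla f_i(x)+v$. If $\|g\|\le\varepsilon/2$, freeze the state with output $[y]$. Otherwise set $y\leftarrow y-(r/K)\,g/\|g\|$. The client returns $x^+=[y]$.
3. *Tracking.* Over the next $b/p$ rounds, every sampled client adds $\frac1b[\nabla f_i(x^+)-\nabla f_i(x)]$ to $v$. Then set $x\leftarrow x^+$.

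### 2.2. Convergence analysis

A roll call computes a full gradient without synchronizing the clients, at a cost of $\tilde O(N)$ contacts. Tracking then keeps it accurate for $\sqrt N$ local updates, at a cost of $\tilde O(\sqrt N)$ contacts each. The proof of the following theorem is in Appendix C.

**Theorem 1.** *Let $S\ge Cd\Lambda$ and $1\le p\le P$, and assume exact local gradients. ROLLCALL is an $S$-bit protocol. With probability at least $1-e^{-\Lambda}$, it finds an $\varepsilon$-stationary point within*

$$O\Big(\Lambda\Big(\frac Np+\Big(1+\frac{\sqrt N}{p}\Big)\frac{\zeta\Delta}{\varepsilon^2}\Big)\Big)$$

*rounds. Each contact uses $O(L/\zeta)$ local gradients.*

## 3. A Lower Bound for Arbitrary Protocols

**Theorem 2.** *Let $P\ge C\Lambda^{11}$, $d\wedge S\ge C\Lambda^2$ and $p\le P/10$. Suppose an $S$-bit protocol finds an $\varepsilon$-stationary point with probability at least $1/2$ on every instance. Then it makes at least*

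$$\frac c{\Lambda^{13}}\Big(N+\Big(\sqrt P+\frac{P\sqrt{d\wedge S}}S\Big)\frac{\zeta\Delta}{\varepsilon^2}\Big)$$

*contacts.*

Combining the two theorems gives the following.

**Corollary 3.** *Assume the conditions of Theorems 1 and 2, and let $p\le\sqrt N$. If $S\le d\Lambda^{O(1)}$ or $S\ge P$, the optimal number of contacts is $\tilde\Theta(N+\sqrt N\,\zeta\Delta/\varepsilon^2)$. In the first case this equals*

$$\tilde\Theta\Big(P+\frac{P^2}d+\Big(\sqrt P+\frac P{\sqrt d}\Big)\frac{\zeta\Delta}{\varepsilon^2}\Big).$$

Thus a few-model server needs cohorts of size $\tilde\Omega(\sqrt P+P/\sqrt d)$ to finish in $\tilde O(\zeta\Delta/\varepsilon^2)$ rounds. For polylogarithmic $d$, sampling saves at most logarithms over contacting everyone in each of those rounds.

The proof of Theorem 2, in Appendix D, has three steps.

1. *One average is expensive.* We split a secret vector into noisy shares whose noise cancels only in the full average. An observer who misses enough shares cannot guess it. The erasure inequality transfers this failure to any protocol that makes about $P^2/S$ contacts.
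2. *A stationary point reveals the last of many secrets.* We build a smooth function around a sequence of keys. Coordinates are reused at dyadic time scales, so the dimension grows only logarithmically with the number of keys.
3. *The averages must be computed in order.* Each key is stored at an address given by its predecessor, among exponentially many decoys. A hybrid argument shows that unlimited local computation does not help to locate it.

We do not determine the rate for $d\ll S\ll P$, where a factor of at most $\tilde O(\sqrt{S/d})$ remains. We have not optimized the logarithms.

# Appendix

Appendix A reviews related work and Appendix B collects tools. Appendices C and D prove Theorems 1 and 2.

## Appendix A. Further Literature Review

### A.1. Variance reduction and federated learning

The tracking step of ROLLCALL is the estimator of SARAH [19] and SPIDER [9]. Letting one client perform corrected local updates follows FLEDGE [1], which also allows stochastic local gradients.

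Table 1: Contacts for an $\varepsilon$-stationary point, with $Q=\zeta\Delta/\varepsilon^2$ and logarithms omitted.

| Result | Persistent state | Contacts |
|---|---|---|
| FLEDGE [1] | $Pd$ numbers | $P+\sqrt P\,Q$ |
| Theorem 1 | $S\gtrsim d$ bits | $P+P^2/S+(\sqrt P+P/\sqrt S)\,Q$ |
| Theorem 2 (lower bound) | $S$ bits | $P+P^2/S+(\sqrt P+P\sqrt{d\wedge S}/S)\,Q$ |

A factor $\sqrt P$ is known to be necessary for gradient oracles, under mean-squared smoothness [9] and under individual smoothness [21]. Like [21], we spread each hidden direction across many components. The convex lower bounds under similarity in [2, 16, 24] restrict the permitted local operations or oracles. None of these bounds reflects a limit on memory.

### A.2. Memory lower bounds

The closest work concerns the random-query model. Raz and Zhan [23] proved quadratic time–space bounds for zero-error computation of parity and majority, and Dinur [8] obtained such bounds for bounded error. Our additive term $P^2/S$ is of this kind, as is the group-by-group sweep. What is new is the term multiplying $\zeta\Delta/\varepsilon^2$. It needs exponentially small guessing probabilities in the presence of advice, and a way to compose many averaging problems.

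The memory–query trade-offs of [5, 18] concern a single convex function. The bounds of [3] concern hidden component identities, whereas identities are visible here.

Our erasure inequality is proved by the tensorization used for reverse hypercontractivity [6]. We apply it as a change of measure, in the spirit of [17]. The hard function uses monotone gates and a soft projection from [7], backward flow away from a hidden path as in [12], and dyadic checkpoints inspired by [4, 26]. Long hard paths in low dimension also underlie the oracle bound of [25]. Our hybrid argument is a form of round elimination for pointer chasing [20].

## Appendix B. Tools

### B.1. Concentration inequalities

We use Chernoff's bounds and Pinsker's inequality without comment. We also use that relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. The next proposition is a standard variant of the vector Azuma inequality [22].

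**Proposition 4.** *In each of several rounds, let the past determine $P$ vectors with zero sum and norms at most $a$, and sample $p$ of them without replacement. If $e$ is the sum of all $q$ sampled vectors, then $\mathbb P(\|e\|\ge\lambda)\le2\exp(-\lambda^2/(2qa^2))$.*

**Proof.** Let $\xi$ be centered with $\|\xi\|\le a$, and fix a vector $z$. The function $t\mapsto\cosh(s\sqrt t)$ is convex and increasing, and $\|z+\xi\|^2\le\|z\|^2+a^2+2\langle z,\xi\rangle$. Hence

$$\mathbb E\cosh(s\|z+\xi\|)\le\cosh(s\|z\|)\cosh(sa).$$

The expectation of a convex function of a sample sum is no larger without replacement than with replacement ([11, Theorem 4]; see [10] for vectors). Applying this round by round gives $\mathbb E\cosh(s\|e\|)\le e^{qs^2a^2/2}$. Now use Markov's inequality and optimize $s$. ∎

**Proposition 5.** *If $\xi_1,\dots,\xi_m$ are independent and $\mathbb Ee^{s\xi_l}\le e^{s^2/2}$ for all $s$, then $\mathbb P(\sum_l\xi_l^2\ge16m)\le e^{-3m}$.*

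**Proof.** Averaging over $s\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{\xi_l^2/4}\le\sqrt2$. Apply Markov's inequality. ∎

### B.2. The erasure inequality

Under the *fair law* $\mathbb E$, the sets $A_1,\dots,A_k$ are independent uniform subsets of $[n]$.

Under the *erasure law* $\mathbb E'$, first draw independent $\xi_i\in\{-1,0,1\}$ with $\mathbb P(\xi_i=1)=\mathbb P(\xi_i=-1)=\delta$. Then put $i$ in each $A_j$ independently with probability $(1+\xi_i)/2$. An element with $\xi_i=-1$ belongs to none of the sets.

**Proposition 6.** *Let $0<\delta\le1/16$ and $q=1-8\delta$. For all $k$ and all nonnegative functions $w_1,\dots,w_k$ on subsets of $[n]$,*

$$\mathbb E'\prod_{j=1}^kw_j(A_j)\ \ge\ \prod_{j=1}^k\|w_j\|_q,\qquad \|w\|_q:=(\mathbb E\,w^q)^{1/q}.$$

The exponent $q$ does not depend on $k$, although the same elements are absent from all $k$ sets.

**Proof.** First let $n=1$. The claim is trivial if some $w_j$ is identically zero. Otherwise, by scaling, assume that $w_j$ takes the values $1\pm u_j$ with $|u_j|\le1$. The left side is

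$$1-2\delta+\delta\prod_j(1+u_j)+\delta\prod_j(1-u_j)\ \ge\ 1-2\delta+2\delta\prod_j(1-u_j^2)\ \ge\ \prod_j(1-2\delta u_j^2).$$

The first step uses the AM–GM inequality and $\sqrt t\ge t$ on $[0,1]$. The second follows by induction from the identity

$$(1-\lambda+\lambda st)-(1-\lambda+\lambda s)(1-\lambda+\lambda t)=\lambda(1-\lambda)(1-s)(1-t).$$

Since $\binom q{2l}\le0$ for all $l\ge1$, and $q\ge1/2$,

$$\tfrac12\big((1+u)^q+(1-u)^q\big)\le1-\tfrac12q(1-q)u^2\le1-2\delta u^2 .$$

Raising the right side to the power $1/q\ge1$ only decreases it. Thus $\|w_j\|_q\le1-2\delta u_j^2$, which proves the case $n=1$.

For general $n$, write a subset as $(A',e)$, where $e$ is its last coordinate. Fix $\xi'=(\xi_1,\dots,\xi_{n-1})$, and let $T_{\xi'}$ denote expectation over $A'$ given $\xi'$. Apply the case $n=1$ to the functions $e\mapsto T_{\xi'}w_j(\cdot,e)$. Since $\|\cdot\|_q$ is concave on nonnegative functions,

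$$\mathbb E'\Big[\prod_jw_j(A_j)\,\Big|\,\xi'\Big]\ge\prod_j\|T_{\xi'}w_j\|_{L^q(e)}\ge\prod_jT_{\xi'}\|w_j\|_{L^q(e)} .$$

Average over $\xi'$ and apply the induction hypothesis to the functions $A'\mapsto\|w_j(A',\cdot)\|_{L^q(e)}$. ∎

## Appendix C. Missing Proofs for ROLLCALL

**Proof of Theorem 1.** Put $G=\sqrt{2L\Delta}\ge2\varepsilon$. Round points to a cubic grid with Euclidean error at most $\rho_x=\varepsilon^2/(256LG)$. Round gradient messages to one with error at most $\rho_g=\varepsilon/(16(E+1))$. Since $\rho_x\le r$, we always have $\|x^+-x\|\le2r$.

*Good event.* A roll call misses a given client with probability at most $e^{-C\Lambda}$. The sampling error accumulated since the last roll call is a sum of at most $Eb$ vectors

$$\tfrac1b\big(\nabla(f_i-f)(x^+)-\nabla(f_i-f)(x)\big).$$

Each has norm at most $2\zeta r/b=\varepsilon/(4b)$. By Proposition 4, the sum exceeds $\varepsilon/16$ in norm with probability at most $2e^{-b/(32E)}$. With probability at least $1-e^{-\Lambda}$, neither failure ever occurs. Including rounding, every local update then starts with $\|v-\nabla f(x)\|\le\varepsilon/8$.

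*Descent.* During a local update, $\|g-\nabla f(y)\|\le\varepsilon/8+\zeta r=\varepsilon/4$. If the algorithm stops, then $\|\nabla f([y])\|\le3\varepsilon/4+L\rho_x\le\varepsilon$.

Otherwise, a step of length $s=r/K\le\varepsilon/(4L)$ decreases $f$ by at least $s\varepsilon/4-Ls^2/2\ge s\varepsilon/8$. The $K$ steps together gain $\varepsilon^2/(64\zeta)$. Since $\|\nabla f\|\le G$ wherever $f\le f(0)$, rounding loses at most $G\rho_x+L\rho_x^2/2\le\varepsilon^2/(128\zeta)$. So the algorithm stops within $R$ local updates.

*Memory.* We store $x$, $x^+$, the roll-call sum and the sum of the tracking messages as integer vectors in grid units. The completed roll-call sum has norm at most $P(G+\rho_g)$. It can therefore be accumulated modulo an integer of size $e^{O(\Lambda)}$, however large the individual gradients are. All other entries are $e^{O(\Lambda)}$ as well, because $\|x\|\le2rR$ and tracking messages have norm at most $2Lr+\rho_g$. This takes $O(d\Lambda)\le S/2$ bits, and the bitmap takes at most $S/2$.

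*Rounds.* There are $\lceil R/E\rceil$ roll calls, each lasting $O(N\Lambda/p)$ rounds. The other steps take $R(1+b/p)$ rounds. Adding these gives the claim. ∎

## Appendix D. Missing Proofs for the Lower Bound

### D.1. Parameters

We choose absolute constants in this order: a small $c_0$, a small $c_1$, a large $C_1$, and finally the constant $C$ of Theorem 2. Constants in $O(\cdot)$ do not depend on these choices.

Call the first $n=\lfloor P/2\rfloor$ clients *holders* and the others *guards*. A *block* consists of $\lfloor n/(4p)\rfloor$ rounds, so it has between $n/8$ and $n/4$ contacts. A *window* consists of $k$ blocks and has $W$ contacts. We use two settings of the parameters.

- **Setting A:** $k=1$, $m=\lceil C_1\Lambda\rceil$, $\kappa=n/2$.
- **Setting B**, used only if $S\le P/(C_1\Lambda^9)$: $k=\lfloor n/(2^{15}S)\rfloor$, $m=\lfloor(d\wedge S)/(65\Lambda)\rfloor$, $\kappa=m$.

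In both settings,

$$C_1\Lambda\le m\le\frac P{C_1\Lambda^{10}},\qquad65m\Lambda\le d,\qquad \frac{kn}8\le W\le\frac{kn}4\le P^2. \tag{1}$$

Put $D=e^{m/128}$, $\eta=e^{-\Lambda}/100$, $\gamma=c_0/\Lambda$, and

$$T=\Big\lfloor c_1\frac{\sqrt\kappa}{P}\cdot\frac{\zeta\Delta}{\Lambda^8\varepsilon^2}\Big\rfloor .$$

Then $PT\eta\le1/100$.

Greedy selection and Hoeffding's inequality give a code $\mathcal C\subset\{\pm m^{-1/2}\}^m$ of size $M\ge e^{m/32}$ whose distinct elements have inner product at most $1/4$. For distinct codewords, $\|c+c'\|<1.6$. Hence

$$\text{if }\|z\|\le1,\text{ at most one }c\in\mathcal C\text{ has }\langle z,c\rangle\ge0.8. \tag{2}$$

A *shared table* $(\theta,X)$ is drawn as follows. Independently for each $c\in\mathcal C$, choose $\theta(c)$ uniformly from $\mathcal C$ and give holder $i$ the share

$$X_i(c)=\theta(c)+\nu\big(Z_i(c)-\bar Z(c)\big),\qquad\nu^2=\frac{128n^2}{\kappa m}.$$

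Here the $Z_i(c)$ are independent $\mathcal N(0,I_m)$ vectors and $\bar Z(c)$ is their average over the holders. The shares average exactly to $\theta(c)$.

### D.2. One window does not reveal an average

Let $(\theta,X)$ be a shared table and let $Y$ be independent of it. Let $\Pi$ be any random variable with at most $2^D$ values, which may depend on the table. Let $c^*$ be uniform on $\mathcal C$ and independent of $(\theta,X,Y,\Pi)$. We call $(Y,\Pi,c^*)$, together with fresh independent coins, the *common data*.

**Lemma 7.** *Run an $S$-bit process for one window. Its initial state is determined by the common data. Every contact may use the state, the time, the identity and the common data, and holder $i$ may also use $X_i(\cdot)$. Fix a guard $i_0$. Let $\mathcal L$ be a list of at most $D$ codewords, computed from the common data, the final state, and the times and the states before and after the visits of $i_0$. Then $\mathbb P(\theta(c^*)\in\mathcal L)\le\eta$.*

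We first treat an observer with unlimited memory who misses some holders.

**Lemma 8.** *Let $V\subset[n]$ be determined by the coins. Let $\mathcal L$ be a list of at most $D$ codewords, computed from the common data and $(X_i(\cdot))_{i\in V}$. Then*

$$\mathbb P\big(\theta(c^*)\in\mathcal L,\ |V|\le n-\kappa\big)\le2e^{-m/128}.$$

**Proof of Lemma 8.** Fix the coins, with $|V|\le n-\kappa$. First consider a single $c$ and ignore $\Pi$.

Let $Q_\theta$ be the law of $(X_i(c))_{i\in V}$ given $\theta(c)=\theta$, and let $Q_0$ be its centered version. Each coordinate has covariance $\nu^2(I-\mathbf 1\mathbf 1^\top/n)$ on $V$. The all-ones vector is an eigenvector with eigenvalue $\nu^2(n-|V|)/n$. Therefore

$$\mathbb E_{Q_0}\Big(\frac{dQ_\theta}{dQ_0}\Big)^2=\exp\Big(\frac{n|V|}{\nu^2(n-|V|)}\Big)\le e^{m/128}.$$

By Cauchy–Schwarz, any list of at most $D$ codewords based on these shares contains $\theta(c)$ with probability at most $\sqrt{e^{m/128}D/M}\le e^{-m/128}$.

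Now let $\mathcal O$ consist of $Y$ and all visible shares. Given $\mathcal O$, the vectors $\theta(c)$ are independent. Hence

$$\sum_cI(\theta(c);\Pi\mid\mathcal O)\le H(\Pi)\le D.$$

Replace $\theta(c)$ by a draw from its posterior given $\mathcal O$, conditionally independent of $\Pi$. By Pinsker's and Jensen's inequalities, this changes the success probability by at most $\sqrt{D/M}\le e^{-m/128}$ on average over $c$. After the replacement, the previous paragraph applies. ∎

**Proof of Lemma 7.** In Setting A, include the arrivals among the coins and let $V$ be the set of holders that appear. Lemma 8 gives the claim.

In Setting B, the number of visits of $i_0$ is binomial with mean at most $k/8$. It exceeds $k$ with probability at most $2^{-k}\le\eta/2$. Fix the table, the common data, and the times and identities of all guard contacts, with at most $k$ visits of $i_0$. Only the identities of the holders remain random.

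Let $\pi_j$ record the last state of block $j$ and the states around the visits of $i_0$ in that block. There are at most $2^{3kS}$ records $\pi=(\pi_1,\dots,\pi_k)$, and the record determines $\mathcal L$. Let $\mathcal E$ be the set of records for which $\theta(c^*)\in\mathcal L$.

*Simulating a block from a set.* Given $A\subset[n]$, abort if $|A|<n/4$. Otherwise draw the pattern of equalities among the block's holder identities from its true law. Assign distinct, uniformly random elements of $A$ to the classes of this pattern, and run the block.

For uniform $A$, the simulation survives with probability $\beta\ge1-e^{-n/8}$. By symmetry among holders, a surviving simulation has exactly the true law. Also $\beta^k\ge1/2$, since $k\le n$.

*Changing the measure.* Fix $\pi$. Let $w_j(A)\in[0,1]$ be the probability that block $j$, simulated from $A$, survives and produces $\pi_j$. The block starts from the last state in $\pi_{j-1}$, or from the initial state if $j=1$. Then $\prod_j\mathbb Ew_j=\beta^k\,\mathbb P(\pi)$.

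Take $\delta=2m/n\le1/16$ and put $\mathbb P'(\pi)=\mathbb E'\prod_jw_j(A_j)$. Since $w_j^q\ge w_j$, Proposition 6 gives $\beta^k\,\mathbb P(\pi)\le\mathbb P'(\pi)^q$. Sum over $\mathcal E$ and apply Hölder's inequality:

$$\mathbb P(\mathcal E)\le2\cdot2^{24\delta kS}\,\mathbb P'(\mathcal E)^q\le2e^{m/512}\sqrt{\mathbb P'(\mathcal E)}. \tag{3}$$

The process behind $\mathbb P'$ never reads a holder with $\xi_i=-1$. There are at least $m=\kappa$ such holders, except with probability $e^{-m/4}$. By Lemma 8, the average of $\mathbb P'(\mathcal E)$ over everything we fixed is at most $3e^{-m/128}$. By Jensen's inequality, the average of (3) is at most $4e^{-m/512}\le\eta/2$. ∎

### D.3. The hard objective

In Appendices D.3–D.5 we assume $T\ge4$. Draw independent shared tables $(\theta_t,X^t)$ for $1\le t\le T$. Fix $u_1\in\mathcal C$, draw $u_2,\dots,u_T$ independently and uniformly from $\mathcal C$, and put $v_t=\theta_t(u_t)$. The pair $(u_t,v_t)$ is the $t$-th *key*.

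**Auxiliary functions.** Fix smooth functions with the following properties.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,0.8]$, and equals $1$ on $[0.9,\infty)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,6]$, and vanishes outside $(-1,7)$.
- $\varphi$ takes values in $[0,2]$, equals $2$ on $[2,5]$, and vanishes outside $(1,6)$.

Define

$$g(\alpha)=\int_\alpha^{\alpha+1}\varphi,\qquad h(\tau)=\int_0^\tau\big(2\Psi(s-T)-1\big)\,ds,$$

$$U(y)=\int_0^{\|y\|}\Psi(s-3)\,ds,\qquad\rho(y)=\frac y{\sqrt{1+\|y\|^2}}.$$

The function $g$ is nonnegative and vanishes outside $(0,6)$. The first two derivatives of all these functions are bounded by absolute constants in operator norm.

**Variables and slots.** Let $J=\lceil\log_2T\rceil$, so that $J+1\le4\Lambda$. A point $x$ consists of a clock $\tau\in\mathbb R$ and, at each level $j=0,\dots,J$, eight pairs of registers in $\mathbb R^m$. By (1), this uses at most $d$ coordinates. Any further coordinates are ignored.

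A *slot* is a pair $\sigma=(j,t)$ with level $j$ and *label* $t\in2^j\mathbb Z$. Its *age* is $\alpha_\sigma=(\tau-t)/2^j$, and we write $\chi_\sigma=\chi(\alpha_\sigma)$. A slot is *current* if $0\le\alpha_\sigma\le6$, and *real* if $1\le t\le T$.

A real slot uses the level-$j$ register pair $(y,y')$ numbered $t/2^j\bmod8$. For it, put

$$z_\sigma=\rho(y/2^j),\quad z'_\sigma=\rho(y'/2^j),\quad a_\sigma=\langle z_\sigma,u_t\rangle,\quad a'_\sigma=\langle z'_\sigma,v_t\rangle,\quad\mu_\sigma=\Psi(a_\sigma)\Psi(a'_\sigma).$$

Thus $\mu_\sigma$ measures whether the slot holds its key. Set $\mu_\sigma=1$ for labels $t\le0$, and $\mu_\sigma=0$ for labels $t>T$.

For real slots $\sigma=(j,t)$ and $\sigma'=(j',t')$, write $\sigma\to\sigma'$ if $|j-j'|\le1$, $t'\le t$, and $\chi_\sigma\chi_{\sigma'}$ is not identically zero. This includes $\sigma'=\sigma$. Every slot has $O(1)$ such neighbors.

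**The function.** In each sum below, $j$ is the level of the register $y$ or of the slot $\sigma$:

$$\begin{aligned}
F(x)={}&h(\tau)+\sum_{\text{registers }y}2^jU(y/2^j)+\sum_\sigma2^jg(\alpha_\sigma)(1-\mu_\sigma)\\
&-\gamma\sum_{\sigma\to\sigma'}2^j\chi_\sigma\chi_{\sigma'}\,\mu_\sigma\,(2+a_{\sigma'}+a'_{\sigma'})\\
&-\gamma\sum_{t=0}^{T-1}\chi_{(0,t)}\chi_{(0,t+1)}\,\mu_{(0,t)}\,(1+a_{(0,t+1)})\\
&-\gamma^3\sum_{t=1}^T\chi_{(0,t)}\sum_{c\in\mathcal C}\Psi(\langle z_{(0,t)},c\rangle)\,\langle z'_{(0,t)},\theta_t(c)\rangle .
\end{aligned}\tag{4}$$

The first line moves the clock forward when the keys are present and backward when they are missing. The second lets a key restore older keys. The third leads from the $t$-th key to $u_{t+1}$, and the fourth from $u_t$ to $v_t$. By (2), only $O(1)$ summands per level are active at any point.

**Lemma 9.** *If $\|\nabla F(x)\|\le\gamma^4$, then $\langle z_{(0,T)},u_T\rangle>0.8$. In particular, $x$ determines $u_T$.*

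The proof uses a fact about a single register.

**Lemma 10.** *Let $u$ be a unit vector, $a(y)=\langle\rho(y),u\rangle$, and $G>0$. If $e=\nabla U(y)-G\nabla a(y)$ has norm at most $(G\wedge1)/100$, then $a(y)\ge0.9$.*

**Proof of Lemma 10.** Write $y=r\hat y$ with $\|\hat y\|=1$, and put $s=\sqrt{1+r^2}$. Decompose $u=\lambda\hat y+u_\perp$ orthogonally. Then

$$e=\big(\Psi(r-3)-G\lambda/s^3\big)\hat y-Gu_\perp/s .$$

If $r\le3$, then $\|e\|\ge G/s^3>G/32$. So $r>3$.

Suppose $\lambda<0.95$. We claim that $\|e\|\ge\frac34\max\{\Psi(r-3),G/s^3\}$. For $\lambda\le0$ this is immediate. For $\lambda>0$ we have $\|u_\perp\|>0.3$, so $\|e\|\ge0.3G/s\ge3G/s^3$. It follows that $\Psi(r-3)\le\|e\|+G/s^3\le\frac43\|e\|$.

The claimed bound exceeds $G/100$ if $r\le4$, and is at least $3/4$ if $r\ge4$. Both contradict the assumption. Hence $\lambda\ge0.95$, and $a(y)=\lambda r/s\ge0.95\cdot3/\sqrt{10}>0.9$. ∎

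**Proof of Lemma 9.** Call a slot *lit* if it is real and current and $\mu_\sigma\ge\gamma$.

*Step 1: the registers.* Consider a register of a real current slot. Every other slot using this register has age outside $(-1,7)$ and contributes nothing. The first three lines of (4) are nonincreasing in every $a_\sigma$ and $a'_\sigma$. So the gradient in this register has the form $\nabla U-G\nabla a$ with $G\ge0$, evaluated at the rescaled register, plus an $O(\gamma^3)$ contribution from the fourth line. Lemma 10 now gives two rules.

(a) *If $\sigma$ is lit, $\sigma\to\sigma'$, and $\sigma'$ is current, then $\mu_{\sigma'}=1$.* Indeed, both registers of $\sigma'$ have $G\ge\gamma^2/2$, and $\gamma^4+O(\gamma^3)\le\gamma^2/200$.

(b) *If $0\le t<T$, the slots $(0,t)$ and $(0,t+1)$ are current, and $\mu_{(0,t)}=1$, then $\mu_{(0,t+1)}=1$.* The first register of $(0,t+1)$ has $G\ge\gamma$, so $a_{(0,t+1)}\ge0.9$. By (2), only $c=u_{t+1}$ is then active for this slot in the fourth line. The gradient in the second register is therefore exactly of the form in Lemma 10, with $G\ge\gamma^3$. Hence $a'_{(0,t+1)}\ge0.9$.

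*Step 2: the present keys form a prefix.* Let $t^*$ be the largest label of a lit slot, or $0$ if none is lit. Let $\sigma_j$ be the level-$j$ slot with the largest label not exceeding $t^*$, and let $\beta_j$ be its age. We claim that every current slot with label at most $t^*$ has $\mu_\sigma=1$.

This is clear if $t^*=0$. Otherwise some $\sigma_{j^*}=(j^*,t^*)$ is lit.

- For $j\ge j^*$, we have $\beta_{j+1}\in\{\beta_j/2,(\beta_j+1)/2\}$. So all these slots are current.
- For $j<j^*$, we have $\sigma_j=(j,t^*)$ and $\beta_j=2\beta_{j+1}$. So $\sigma_{j+1}$ is current whenever $\sigma_j$ is.

Applying (a) upward and downward from $j^*$ shows that every real current $\sigma_j$ is lit. Now take any real current slot of level $j$ with label at most $t^*$. Its age is at least $\beta_j\ge0$, so $\sigma_j$ is real and current. One more application of (a) proves the claim.

*Step 3: the clock.* Current slots with label above $t^*$ have $\mu_\sigma<\gamma$. The level-$j$ slots with such labels have ages $\beta_j-1,\beta_j-2,\dots$. Since $g'(\alpha)=\varphi(\alpha+1)-\varphi(\alpha)$, their values of $g'$ telescope to $\varphi(\beta_j)$. All remaining contributions to $\partial_\tau F-h'$ total $O(\gamma(J+1))=O(c_0)$. Hence

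$$\Big|h'(\tau)+\sum_{j=0}^J\varphi(\beta_j)\Big|\le\frac12. \tag{5}$$

Because $\varphi\ge0$ and $h'=1$ on $[T+1,\infty)$, this gives $\tau<T+1$.

If $\tau-t^*>2$, choose $j\le J$ with $2<(\tau-t^*)/2^j\le4$. Then $2<\beta_j<5$ and $\varphi(\beta_j)=2$, contradicting (5).

If $1\le\tau-t^*\le2$, then $t^*<T$, and (b) shows that $(0,t^*+1)$ is lit. This contradicts the choice of $t^*$.

Therefore $\tau-t^*<1$. Then every $\beta_j<1$, and (5) forces $\tau>T$. So $t^*=T$, the slot $(0,T)$ is current, and Step 2 gives $\mu_{(0,T)}=1$. ∎

### D.4. Distributing the objective among the clients

Expand the first three lines of (4) as

$$F_0(x)-\sum_e\omega_e(\tau)\,\mu_{\sigma(e)}\,\langle s_e,z_e\rangle .$$

Here $F_0$ collects the terms that contain no factor $\mu_\sigma$ of a real slot. It is deterministic, because $u_1$ is fixed.

Each term $e$ has a real source slot $\sigma(e)$, whose label $t$ we also call the label of $e$. Constants are represented by $s_e=z_e=\mathbf 1/\sqrt m$. In every other term, $z_e$ is one of the vectors $z_{\sigma'},z'_{\sigma'}$, and

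$$s_e\in\{u_1,v_1,\dots,u_t,v_t,u_{t+1}\}. \tag{6}$$

The objects $\omega_e$, $\sigma(e)$ and $z_e$ do not depend on the keys. Each label has $O(\Lambda)$ terms.

**Holders.** Holder $i$ receives $F_0$ plus $P/n$ times the fourth line of (4), with $\theta_t(c)$ replaced by $X^t_i(c)$.

**Guards.** Split the guards into $m$ teams of sizes $n_l\ge P/(4m)$. Guard $i$ holds a sign $B_i(e,c,c')$ for every term $e$ and every *address* $(c,c')\in\mathcal C^2$. If it belongs to team $l$, its function is

$$f_i=F_0-\frac P{n_l\sqrt m}\sum_e\omega_e(\tau)\,z_e[l]\sum_{c,c'}B_i(e,c,c')\,\Psi(\langle z_{\sigma(e)},c\rangle)\,\Psi(\langle z'_{\sigma(e)},c'\rangle),$$

where $[l]$ selects the $l$-th coordinate.

All signs start out independent and uniform. To *plant label $t$* is to overwrite $B_i(e,u_t,v_t)$ with $\sqrt m\,s_e[l]$, for every guard and every term of label $t$. Let $\mathcal D_t$ be the distribution in which labels $1,\dots,t$ are planted. The hard distribution is $\mathcal D_T$.

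**Lemma 11.** *Under $\mathcal D_T$, with probability at least $1-e^{-m}$, the following hold everywhere:*

$$\|\nabla^2f_i\|\le H=O(P/\sqrt\kappa),\qquad\|\nabla f-\nabla F\|\le\gamma^4/2,\qquad f(0)-\inf f=O(T).$$

**Proof.** Let $\bar B(e,c,c')$ be the vector whose $l$-th coordinate is $m^{-1/2}$ times the mean sign of team $l$. At the planted address it equals $s_e$.

By Proposition 5 and a union bound over at most $e^{2m}$ events, with probability at least $1-e^{-m}$ we have

- $\|\bar B\|\le8\sqrt{m/P}$ at all unplanted addresses, and
- $\|X_i^t(c)\|\le1+4\nu\sqrt m=O(P/\sqrt\kappa)$ for all $i,t,c$.

At any point, $O(1)$ terms per level are active. Apart from its coefficient, a level-$j$ term has gradient $O(1)$ and Hessian $O(2^{-j})$. Guard coefficients are at most $4\sqrt m=O(P/\sqrt\kappa)$. Summing over the levels gives the Hessian bound.

The shares average exactly to $\theta_t(c)$, so $f-F$ consists only of the terms at unplanted addresses. Its gradient is $O(\Lambda\sqrt{m/P})$, which is at most $\gamma^4/2$ by (1).

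Finally, $h\ge-T-1$, $U\ge0$, and $h(0)=U(0)=0$. The other terms of $f$ total $O(2^J)=O(T)$ in absolute value. ∎

### D.5. At most one key per window

Fix a protocol and its seed. Its *transcript* lists the identities and states of all contacts. Let $\mathbb P_t^s$ be the joint law, under $\mathcal D_t$, of the keys, the shared tables and the transcript of the first $s$ windows. The guards' signs are not included in this law.

**Lemma 12.** *For $1\le t\le T$, the total variation distance $\epsilon_t$ between $\mathbb P_{t-1}^{t-1}$ and $\mathbb P_t^{t-1}$ is at most $3(t-1)P\eta$.*

**Proof.** Clearly $\epsilon_1=0$. We show that $\epsilon_{t+1}\le\epsilon_t+3P\eta$.

*Step 1: planting matters only at exposed addresses.* Fix the keys, the shared tables and a transcript of $t$ windows. Let $\lambda_i$ be the law of guard $i$'s signs under $\mathcal D_t$. Let $R_i$ be the set of its sign arrays that are consistent with its contacts in the transcript.

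The probability of the transcript is $\prod_i\lambda_i(R_i)$ times a factor in $[0,1]$ that involves only the arrivals and the holders. Consequently, given the transcript, the guards are independent with laws $\lambda_i(\cdot\mid R_i)$.

Let $\ell=O(\Lambda)$ be the number of terms of label $t+1$. At each address, guard $i$ has $\ell$ signs of this label, and these are uniform under $\lambda_i$. Call the address *exposed* for $i$ if some value of these signs has probability less than $(1-\eta)2^{-\ell}$ under $\lambda_i(\cdot\mid R_i)$.

Planting label $t+1$ conditions each $\lambda_i$ on one value of the signs at $(u_{t+1},v_{t+1})$. Suppose this address is exposed for no guard. By Bayes' rule, planting then multiplies the transcript's probability by at least $(1-\eta)^P$. Therefore

$$\epsilon_{t+1}\le P\eta+\mathbb P_t^t\big((u_{t+1},v_{t+1})\text{ is exposed for some guard}\big). \tag{7}$$

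*Step 2: few addresses are exposed.* There are at most $2^B$ transcripts, where $B\le TW(S+\log_2P+1)=e^{O(\Lambda)}$. Each has probability at most $\lambda_i(R_i)$. So $\lambda_i(R_i)\ge\eta2^{-B}$, except with probability $\eta$.

In that case, the relative entropy of $\lambda_i(\cdot\mid R_i)$ from $\lambda_i$ is at most $B+\ln(1/\eta)$. By Pinsker's inequality, each exposed address contributes at least $2\eta^24^{-\ell}$. Hence at most $e^{O(\Lambda)}\le D$ addresses are exposed for $i$.

Let $\mathcal L_i$ list the second components of the addresses exposed for $i$, and let it be empty if there are more than $D$ of them. Then (7) gives

$$\epsilon_{t+1}\le2P\eta+\mathbb P_t^t\Big(v_{t+1}\in\bigcup_i\mathcal L_i\Big). \tag{8}$$

*Step 3: the last window does not find $v_{t+1}$.* Let $\mathcal H$ consist of the keys, the shared tables and the transcript $\Pi$ of the first $t-1$ windows. Define $q(\mathcal H)\in[0,1]$ as the success probability of the following experiment.

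1. Draw each guard's signs from $\lambda_i$ conditioned on consistency with $\Pi$. Fail if this is impossible.
2. Continue the protocol for one window.
3. Succeed if $v_{t+1}\in\bigcup_i\mathcal L_i$.

By Step 1, the probability in (8) is the expectation of $q$ under $\mathbb P_t^{t-1}$. It is thus at most $\epsilon_t$ plus the expectation of $q$ under $\mathbb P_{t-1}^{t-1}$.

We bound the latter by Lemma 7. Take the shared table to be $(\theta_{t+1},X^{t+1})$ and put $c^*=u_{t+1}$. Let $Y$ consist of the other shared tables and $u_1,\dots,u_t$. The hypotheses hold for the following reasons.

- By (6), under $\mathcal D_{t-1}$ no client's function depends on $u_{t+1}$. So $c^*$ is uniform and independent of the table, $Y$ and $\Pi$.
- The transcript $\Pi$ has at most $2^B\le2^D$ values.
- Again by (6), each $\lambda_i$ is determined by $Y$ and $c^*$. So the guards' signs in the experiment can be drawn from the common data.
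- The list $\mathcal L_i$ is determined by the common data and by guard $i$'s own contacts in the window.

Apply Lemma 7 with $i_0=i$ for each guard $i$. The expectation is at most $P\eta$, and (8) completes the induction. ∎

### D.6. Proof of Theorem 2

Consider a protocol as in the theorem. We may add idle rounds to it. All the upper bounds on success probability below hold for every fixed seed.

*More than $W$ contacts are needed.* Draw a shared table and a uniform $c^*$, and embed $\mathbb R^m$ in $\mathbb R^d$. Give each guard the function $\frac L2\|x\|^2$, and give holder $i$ the function

$$\tfrac L2\|x\|^2-\tfrac{2\varepsilon P}n\langle X_i(c^*),x\rangle .$$

This instance has no Hessian heterogeneity, and its gap is $2\varepsilon^2/L\le\Delta$. An $\varepsilon$-stationary point satisfies $\|Lx/(2\varepsilon)-\theta(c^*)\|\le1/2$. Codewords are more than $1$ apart, so such a point determines $\theta(c^*)$. By Lemma 7, one window succeeds with probability at most $\eta<1/2$.

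*More than $(T-2)W$ contacts are needed if $T\ge4$.* Draw functions from $\mathcal D_T$ and rescale them to $\tilde f_i(x)=\lambda_1f_i(x/\lambda_2)$, where

$$\lambda_2=\frac{4H\varepsilon}{\zeta\gamma^4},\qquad\lambda_1=\frac{2\varepsilon\lambda_2}{\gamma^4}.$$

On the event of Lemma 11, all rescaled Hessians have norm at most $\zeta/2$. The gap is $O(TH\varepsilon^2/(\zeta\gamma^8))$, which is at most $\Delta$ by the choice of $c_1$. So the rescaled functions form an instance.

If $\|\nabla\tilde f(x)\|\le\varepsilon$, then $\|\nabla F(x/\lambda_2)\|\le\gamma^4$. By Lemma 9, the protocol's output therefore identifies $u_T$ with probability at least $(1-e^{-m})/2$.

Suppose the protocol uses at most $T-2$ windows. By Lemma 12, the laws $\mathbb P_T^{T-2}$ and $\mathbb P_{T-2}^{T-2}$ are within $\epsilon_T+\epsilon_{T-1}\le0.06$ in total variation. Under $\mathcal D_{T-2}$, the transcript is independent of $u_T$. So the output identifies $u_T$ with probability at most $0.06+1/M$, a contradiction.

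*Conclusion.* The protocol makes at least $W\max\{1,T-2\}\ge W(T+1)/4$ contacts. Up to absolute constants, Settings A and B give, respectively,

$$P+\frac{\sqrt P}{\Lambda^8}\cdot\frac{\zeta\Delta}{\varepsilon^2}\qquad\text{and}\qquad\frac{P^2}S+\frac{P\sqrt{d\wedge S}}{S\Lambda^{8.5}}\cdot\frac{\zeta\Delta}{\varepsilon^2}.$$

If Setting B is available, averaging these two bounds proves the theorem. Otherwise $S>P/(C_1\Lambda^9)$. Then $P^2/S\le C_1\Lambda^9P$ and $P\sqrt{d\wedge S}/S\le\Lambda^{4.5}\sqrt{C_1P}$, so the bound from Setting A suffices. ∎
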